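# A Second-Order Barrier for Graph-Laplacian Approximations of Whittle–Matérn Fields, and a Quadratic That Breaks It

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed connected Riemannian manifold of dimension $m$, the Whittle–Matérn fields
$$(\kappa^2+\Delta)^{\alpha/2}u=\mathcal W,\qquad \kappa>0,\quad \alpha>m/2,$$
are often discretized by replacing $\Delta$ with a graph Laplacian $L$. A recent scheme of this kind, based on Discrete Exterior Calculus, is stated to reproduce the covariance of the measurements to second order. We show that no scheme of this kind has higher order. For any $n$ sites, any positive masses summing to the volume, and any symmetric nonnegative weights, the covariance error in the mass-weighted operator norm is at least $c\,n^{-2/m}$. No sparsity, locality or consistency is assumed. We then construct, on every sufficiently dense quasi-uniform set of sites, a graph Laplacian $L$ of bounded degree for which $L+\tau L^2$ has error $O(n^{-2\alpha/m})$. One pair $(L,\tau)$ serves every $\kappa>0$ and every integer $\alpha>m/2$ up to a prescribed bound. This rate is optimal even when weights of both signs are allowed.

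## 1 Introduction

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $m\ge1$. Let $\Delta=-\operatorname{div}\operatorname{grad}$, and let $\mathcal W$ be white noise on $\mathcal M$. The Whittle–Matérn field is the solution of
$$(\kappa^2+\Delta)^{\alpha/2}u=\mathcal W,\qquad \kappa>0,\quad\alpha>m/2.\tag{1.1}$$
Lindgren, Rue and Lindström [13] approximated it by a Gauss Markov Random Field (GMRF), using finite elements with lumped masses.

Nambirajan [15] proposed to use Discrete Exterior Calculus (DEC) on a well-centered triangulation instead. That scheme has three features.

- Its target is the covariance of the measurements themselves.
- One discrete operator serves all $(\alpha,\kappa)$.
- Well-centeredness makes this operator a graph Laplacian with nonnegative weights.

Theorem 2 of [15] asserts an error $O(h^2)$ on a mesh of size $h$, and Gillan [10] extends the construction to forms of every degree. The graph Matérn models of [17] have the same algebraic form. The recent analysis of mass lumping in [1] also gives orders of at most two.

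None of these orders continues to grow with the smoothness $\alpha$. We determine how much better sites, masses or weights can gain, and how little must be changed to gain more.

### 1.1 On Consistency and Convergence

A difference formula for $\Delta$ with nonnegative weights is *consistent* to order at most two. This classical fact follows from Taylor's formula; see [16].

It does not bound the order of *convergence*. On irregular meshes, schemes often converge faster than their truncation error suggests [11]. The two-point flux scheme, which is the dual DEC Laplacian, need not be pointwise consistent at all, yet it converges to second order on standard triangulations [9].

For periodic media, a related obstruction is the sign of the fourth-order dispersion tensor [6]. We know of no earlier second-order barrier for the error itself that holds for arbitrary sites and weights on a manifold.

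### 1.2 On Positivity and High Order

High order is routinely obtained with weights of both signs, but the maximum principle is then usually lost. Bramble and Hubbard [2] kept it at fourth order by factoring their scheme into two M-matrices. Related arguments treat $Q^2$ and $Q^3$ elements on rectangular grids [12, 7]. These results concern particular orders and structured meshes. Our construction uses two commuting M-matrices for every order, on scattered sites in any dimension.

### 1.3 Contribution

We prove the following for point measurements at $n$ sites, with masses summing to the volume.

1. Every graph Laplacian has covariance error at least $c\,n^{-2/m}$ (Theorem 1). The same bound holds for the nodal error in the deterministic equation $(\kappa^2+\Delta)f=g$ (Theorem 3).
2. For integer $\alpha$, a graph Laplacian $L$ of bounded degree attains this order (Theorem 2).
3. For the same $L$, the quadratic $L+\tau L^2$ has error $O(n^{-2\alpha/m})$, uniformly in $\kappa$ and for all integers $\alpha>m/2$ up to a prescribed bound. Signed weights cannot improve this order (Theorems 1 and 2).

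We also show that the last gain is special to point measurements. For means over small cells, no single operator beats second order at both $\alpha$ and $2\alpha$ (Proposition 2). We do not use or verify the error estimates of [15].

### 1.4 Organization of Content

Section 2 poses the problem and states the main results. Section 3 proves the lower bounds, and §4 builds the scheme. Section 5 treats refitted parameters, simplicial means and an example. Open questions are in §6, and §7 records the origin of the tools.

## 2 An Abstract Approximation Problem

**Notation 1.** Scale $\mathcal M$ to have volume one. We write $dx$ for its measure, $|U|$ for volumes, $d$ for distance and $\|\cdot\|$ for the $L^2$ norm and operator norms. Put $A=\kappa^2+\Delta$ and
$$\|f\|_t=\|A^{t/2}f\|,\qquad |f|_j=\|\Delta^{j/2}f\|.$$
The covariance function $\rho$ of (1.1) is the continuous kernel of $A^{-\alpha}$.

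Let $X=(x_1,\dots,x_n)$ be *sites* in $\mathcal M$, with *masses* $\mu_i>0$ summing to one. Put
$$\mu=\sum_i\mu_i\delta_{x_i},\qquad D=\operatorname{diag}(\mu_i),\qquad (v,v')_X=\sum_i\mu_iv_iv_i'.$$
Adjoints and operator norms on $\mathbb R^n$ refer to this inner product. The measurement operator is $Rf=(f(x_i))_i$, and we often write $f$ for $Rf$. The exact covariance of the measurements is $\Sigma=(\rho(x_i,x_j))_{ij}$.

**Definition 1.** An operator $\Lambda$ on $\mathbb R^n$ is *conservative* if it is self-adjoint, positive semidefinite and annihilates constants. A *graph Laplacian* is a conservative operator of the form
$$(Lv)_i=\frac1{\mu_i}\sum_jw_{ij}(v_i-v_j),\qquad w_{ij}=w_{ji}\ge0.$$

The primal and dual DEC Laplacians on 0-cochains of a well-centered mesh are graph Laplacians.

The GMRF defined by $\Lambda$ has precision matrix $D(\kappa^2+\Lambda)^\alpha$. The factor $D$ is the usual normalization of discrete white noise [13, 10]. For equal masses this matrix agrees with that of [15] up to a scalar. If $\mathsf C$ is its inverse, we define
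$$\operatorname{err}_{\alpha,\kappa}(\Lambda)=\|(\mathsf C-\Sigma)D\|=\|(\kappa^2+\Lambda)^{-\alpha}-\Sigma D\|.\tag{2.1}$$
This is at most $(\sum_{ij}\mu_i\mu_j|\mathsf C_{ij}-\Sigma_{ij}|^2)^{1/2}$. Our lower bounds therefore also apply to the root-mean-square and maximum entrywise errors.

**Definition 2.** The *median distance* $\bar h$ is the largest $r$ with $|\{x:d(x,X)\ge r\}|\ge1/2$. An *$h$-partition* is a measurable partition of $\mathcal M$ into sets $\Omega_i$ of positive volume with $x_i\in\Omega_i\subset\bar B(x_i,h)$.

Balls of radius $r$ have volume $O(r^m)$, so
$$c_{\mathcal M}\,n^{-1/m}\le\bar h\le\operatorname{diam}\mathcal M.\tag{2.2}$$
For distinct sites, the Voronoi cells form an $h$-partition with $h=\max_xd(x,X)$.

**Theorem 1 (Barrier).** *Fix real $\alpha>m/2$ and $\kappa>0$. There is $c=c(\mathcal M,\alpha,\kappa)>0$ such that, for all sites and masses:*

*(a) every graph Laplacian satisfies $\operatorname{err}_{\alpha,\kappa}(L)\ge c\,\bar h^2$;*

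*(b) every conservative operator satisfies $\operatorname{err}_{\alpha,\kappa}(\Lambda)\ge c\,\bar h^{2\alpha}$.*

**Theorem 2 (Universal scheme).** *Fix an integer $q>m/2$. There are $h_0,C>0$, depending only on $\mathcal M$ and $q$, with the following property. For any sites with an $h$-partition, $h\le h_0$, there exist*

- *masses with $\frac12|\Omega_i|\le\mu_i\le\frac32|\Omega_i|$,*
- *a graph Laplacian $L$ with $w_{ij}=0$ whenever $d(x_i,x_j)>Ch$, and*
- *a number $0<\tau\le Ch^2$,*

*such that, for every $\kappa>0$ and every integer $\alpha$ with $m/2<\alpha\le q$,*
$$\operatorname{err}_{\alpha,\kappa}(L)\le C(\kappa^{2-2\alpha}h^2+h^{2\alpha}),\qquad \operatorname{err}_{\alpha,\kappa}(L+\tau L^2)\le Ch^{2\alpha}.\tag{2.3}$$
*Moreover, for smooth $f$,*
$$\|(L+\tau L^2)Rf-R\Delta f\|_X\le Ch^{2q}|f|_{2q+2}.\tag{2.4}$$

For quasi-uniform sites, $h\asymp n^{-1/m}$ and the sites are $ch$-separated. The graph then has bounded degree, and the precision matrices have $O(n)$ nonzero entries. Such sites exist for every $n$, by farthest-point sampling. Hence:

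**Corollary 1.** *Fix $\kappa>0$ and an integer $\alpha>m/2$. As $n\to\infty$, the infimum of (2.1) over $n$ sites, masses and graph Laplacians has order exactly $n^{-2/m}$. Over conservative operators it has order exactly $n^{-2\alpha/m}$, and a quadratic in a graph Laplacian of bounded degree attains that order.*

**Remark 1.** If $4\tau\kappa^2\le1$, then
$$\kappa^2+L+\tau L^2=\tau(L+a_-)(L+a_+),\qquad a_\pm=\frac{1\pm\sqrt{1-4\tau\kappa^2}}{2\tau}>0.$$
So the inverse is entrywise nonnegative, and applying it takes two shifted Laplacian solves. The eigenvectors of $L$ diagonalize $(\kappa^2+L+\tau L^2)^\alpha$ for all $\alpha,\kappa$. The scheme therefore remains parameter-agnostic in the sense of [15].

## 3 Lower Bounds from Reversibility

For smooth $f$, put
$$\hat f=(\kappa^2+\Lambda)^{-1}RAf,\qquad e_f=\hat f-f.$$
Thus $\hat f$ is the discrete solution of the problem whose exact solution is $f$.

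We first show that a covariance error $\epsilon$ makes $e_f$ of size $\epsilon$ against smooth test functions. For a graph Laplacian, this forces the edges to have length $O(\sqrt\epsilon)$ in a mean-square sense. That in turn forces the sites to fill most of $\mathcal M$ at scale $\sqrt\epsilon$. Implied constants never depend on the sites, masses or weights.

### 3.1 From Covariances to Solutions

**Lemma 3.1.** *Let $\Lambda$ be conservative, with $\epsilon=\operatorname{err}_{\alpha,\kappa}(\Lambda)\le1$, and put $\nu=\mu-dx$. Then $\|\nu\|_{-\alpha}^2\le\epsilon$. For fixed smooth $f$ and $g$,*
$$(g,e_f)_X=O(\epsilon),\qquad\|e_f\|_X^2=O(\epsilon).$$

*Proof.* Put $T=(\kappa^2+\Lambda)^{-\alpha}$ and $p=A^{-\alpha}\nu$. Then $p\in H^\alpha\subset C(\mathcal M)$ and $\int p\,dx=0$.

We have $\Sigma Dv=RA^{-\alpha}(v\mu)$ and $T1=\kappa^{-2\alpha}$, so $Rp=(\Sigma D-T)1$. Hence
$$\|p\|_X\le\epsilon,\qquad\|p\|_\alpha^2=\|\nu\|_{-\alpha}^2=\int p\,d\nu=\int p\,d\mu\le\epsilon.\tag{3.1}$$
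Multiplication by a smooth function is bounded on $H^{\pm\alpha}$. So, for smooth $f$,
$$\int f\,d\nu=\int (A^\alpha f)p\,dx=\int (A^\alpha f)p\,d\mu-\int(A^\alpha f)p\,d\nu=O(\epsilon).\tag{3.2}$$

Next, $\Sigma Df-A^{-\alpha}f$ is the restriction of $A^{-\alpha}(f\nu)$. The supremum of this function is at most $C\|f\nu\|_{-\alpha}=O(\sqrt\epsilon)$. By (3.2) and (3.1),
$$\int g\,A^{-\alpha}(f\nu)\,d\mu=\int f\,A^{-\alpha}g\,d\nu+\int g\,A^{-\alpha}(f\nu)\,d\nu=O(\epsilon).$$
Therefore
$$\|Tf-A^{-\alpha}f\|_X=O(\sqrt\epsilon),\qquad(g,Tf-A^{-\alpha}f)_X=O(\epsilon).\tag{3.3}$$
The implied constants are at most $C\|f\|_{C^r}$ and $C\|f\|_{C^r}\|g\|_{C^r}$, for some $r=r(m,\alpha)$.

It remains to take the $\alpha$-th root. Let $F(t)=t^{1/\alpha}$ on $(0,\kappa^{-2\alpha}]$, an interval containing the spectrum of $T$. Let $\varphi,\varphi'$ be normalized eigenfunctions of $A^{-\alpha}$ with eigenvalues $b,b'$, and put $b_0=\min(b,b')$. Newton's formula gives
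$$F(t)-F(b)=F[b,t](t-b)=F[b,b'](t-b)+F[b,b',t](t-b)(t-b').$$
All these divided differences are $O(b_0^{-2})$. For $t\ge b_0/2$ this follows from the mean value theorem. For $t<b_0/2$ it follows from their recursive definition.

Substitute $T$ for $t$. The first expression and (3.3) give $\|(F(T)-F(b))\varphi\|_X=O(\sqrt\epsilon)$. The second gives
$$\begin{aligned}(\varphi',(F(T)-F(b))\varphi)_X={}&F[b,b']\,(\varphi',(T-b)\varphi)_X\\&+((T-b')\varphi',F[b,b',T](T-b)\varphi)_X=O(\epsilon).\end{aligned}$$
The constants grow polynomially in $1/b$ and $1/b'$. The eigenfunction coefficients of $Af$ and $g$ decay faster than any power, so by Weyl's law we may sum over their expansions. Since $F(T)=(\kappa^2+\Lambda)^{-1}$, this proves the lemma. ∎

### 3.2 A Fourth-Moment Identity

Now let $\Lambda=L$ be a graph Laplacian. For a finite set $\mathcal F\subset C^\infty(\mathcal M)$, put
$$\delta=\max_{f,g\in\mathcal F}\big(|(g,e_f)_X|+\|e_f\|_X^2\big).\tag{3.4}$$
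We take $\mathcal F$ to consist of all functions to which (3.4) is applied in proving Lemma 3.3 below. There are finitely many, and they depend only on $\mathcal M$ and $\kappa$.

By the definition of $\hat f$ and the maximum principle,
$$L\hat f=Af-\kappa^2\hat f=\Delta f-\kappa^2e_f,\qquad\|\hat f\|_\infty\le\kappa^{-2}\|Af\|_\infty.\tag{3.5}$$
Since $(1,L\hat f)_X=0$, we get $\int\Delta f\,d\mu=\kappa^2(1,e_f)_X=O(\delta)$. Every smooth function is a constant plus a Laplacian. So $\int g\,d\mu=\int g\,dx+O(\delta)$ for each fixed $g$.

More generally,
$$\int g\,\hat f_1\cdots\hat f_k\,d\mu=\int g\,f_1\cdots f_k\,dx+O(\delta).\tag{3.6}$$
To see this, expand $\hat f_j=f_j+e_{f_j}$. Terms with one error factor are controlled by the first part of (3.4). Terms with more are controlled by the second part and the uniform bound in (3.5).

Write $\mathsf dv=v_i-v_j$ on the edge $ij$, and let $\sum_E$ denote the weighted sum $\sum_{i<j}w_{ij}$. Put
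$$\mathcal E(v,v')=\sum\nolimits_E\mathsf dv\,\mathsf dv'=(v,Lv')_X,\qquad\mathcal E(v)=\mathcal E(v,v).$$

**Lemma 3.2.** *For fixed smooth $f$, let $\phi=\hat f$ and $\psi=\widehat{f^2}$. Then*
$$\sum\nolimits_E(\mathsf d\phi)^4+3\,\mathcal E(\phi^2-\psi)=O(\delta).$$

*Proof.* Apply the identity $(a-b)^4+3(a^2-b^2)^2=4(a^3-b^3)(a-b)$ on each edge. The left side of the claim becomes
$$4(\phi^3,L\phi)_X-6(\phi^2,L\psi)_X+3(\psi,L\psi)_X.$$
By (3.5) and (3.6), this equals
$$4\int f^3\Delta f\,dx-3\int f^2\Delta(f^2)\,dx+O(\delta).$$
After integration by parts, both main terms equal $12\int f^2|\nabla f|^2dx$, so they cancel. ∎

Because $w_{ij}\ge0$, both terms in Lemma 3.2 are nonnegative. Each is therefore $O(\delta)$.

### 3.3 Equidistribution of the Sites

**Lemma 3.3.** *There is $C=C(\mathcal M,\kappa)$ such that, for every smooth $v$,*
$$\Big|\int\Delta v\,d\mu\Big|\le C\sqrt\delta\,\|v\|_{C^3}.$$

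*Proof.* Fix a smooth isometric embedding $\mathbf f=(f_1,\dots,f_N):\mathcal M\to\mathbb R^N$. Put
$$\phi_a=\hat f_a,\qquad\Phi=(\phi_a)_a,\qquad z_{ab}=\phi_a\phi_b-\widehat{f_af_b}.$$
By (3.5), $\sum_E|\mathsf d\Phi|^2=O(1)$. Apply Lemma 3.2 to $f_a$ and $f_a\pm f_b$. Polarization and the Cauchy–Schwarz inequality give
$$\mathcal E(z_{ab})=O(\delta),\qquad\sum\nolimits_E|\mathsf d\Phi|^3=O(\sqrt\delta).\tag{3.7}$$
Define
$$\Gamma_{ab}(i)=\frac1{2\mu_i}\sum_jw_{ij}\,\mathsf d\phi_a\,\mathsf d\phi_b=\tfrac12\big(\phi_aL\phi_b+\phi_bL\phi_a-L(\phi_a\phi_b)\big)_i.$$
In the continuum, $f_a\Delta f_b+f_b\Delta f_a-\Delta(f_af_b)=2\langle\nabla f_a,\nabla f_b\rangle$. So (3.4) and (3.5) give
$$\big\|\Gamma_{ab}+\tfrac12Lz_{ab}-\langle\nabla f_a,\nabla f_b\rangle\big\|_X=O(\sqrt\delta).\tag{3.8}$$

Let $g$ be any function with $\|g\|_{C^2}\le1$; it need not belong to $\mathcal F$. Write $g=G\circ\mathbf f$ with $\|G\|_{C^2(\mathbb R^N)}\le C$, and let $G_b=\partial_bG$. On each edge, Taylor's formula gives
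$$\mathsf d\,G(\Phi)=\sum_b\tfrac12\big(G_b(\Phi_i)+G_b(\Phi_j)\big)\,\mathsf d\phi_b+O(|\mathsf d\Phi|^2).$$
Multiply by $w_{ij}\,\mathsf d\phi_a$, sum over edges and use (3.7):
$$(G(\Phi),L\phi_a)_X=\sum_b(G_b(\Phi),\Gamma_{ab})_X+O(\sqrt\delta).\tag{3.9}$$

Since $G_b$ is Lipschitz, $\mathcal E(G_b(\Phi))=O(1)$. Hence
$$(G_b(\Phi),Lz_{ab})_X=\mathcal E(G_b(\Phi),z_{ab})=O(\sqrt\delta).$$
By (3.8), we may now replace $\Gamma_{ab}$ in (3.9) by $\langle\nabla f_a,\nabla f_b\rangle$. We may then replace $\Phi$ by $\mathbf f$ and $L\phi_a$ by $\Delta f_a$. Each replacement costs $O(\sqrt\delta)$. The chain rule yields
$$\int\operatorname{div}(g\nabla f_a)\,d\mu=\int\big(\langle\nabla g,\nabla f_a\rangle-g\Delta f_a\big)\,d\mu=O(\sqrt\delta),$$
uniformly in $g$.

Finally, the embedding is isometric, so $\nabla v=\sum_a\langle\nabla v,\nabla f_a\rangle\nabla f_a$. The coefficients have $C^2$ norm at most $C\|v\|_{C^3}$. Summing over $a$ proves the lemma. ∎

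### 3.4 The Barrier

Mollify the indicator of $\{d(\cdot,X)\ge\bar h/2\}$ at a scale that is a small multiple of $\bar h$. This gives a smooth $\theta:\mathcal M\to[0,1]$ with
$$\theta|_X=0,\qquad\int\theta\,dx\ge\tfrac12,\qquad\|\theta\|_{C^j}\le C_j\bar h^{-j}.\tag{3.10}$$

**Theorem 3 (Barrier for solutions).** *Fix $\kappa>0$. There are a finite set $\mathcal F\subset C^\infty(\mathcal M)$ and $c>0$ such that, for all sites, masses and graph Laplacians,*
$$\delta\ge c\,\bar h^2\qquad\text{and}\qquad\max_{f\in\mathcal F}\|\hat f-f\|_X\ge c\,\bar h^2.$$

*Proof.* Solve $\Delta v=\theta-\int\theta\,dx$ with $\int v\,dx=0$. Schauder estimates give
$$\|v\|_{C^{2,1/2}}\le C\bar h^{-1/2},\qquad\|v\|_{C^{3,1/2}}\le C\bar h^{-3/2}.$$
Interpolation gives $\|v\|_{C^3}\le C\bar h^{-1}$. Since $\theta$ vanishes at the sites, Lemma 3.3 yields
$$\tfrac12\le\Big|\int\Delta v\,d\mu\Big|\le C\sqrt\delta/\bar h.$$
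This is the first claim. The errors $e_f$ are uniformly bounded, so $\delta\le C\max_{f\in\mathcal F}\|e_f\|_X$. The second claim follows. ∎

*Proof of Theorem 1.* By (2.2), we may assume that the error $\epsilon$ is at most one. For (a), Lemma 3.1 gives $\delta\le C\epsilon$, and Theorem 3 applies. For (b), Lemma 3.1 and (3.10) give
$$\tfrac12\le\Big|\int\theta\,d\nu\Big|\le\|\theta\|_\alpha\|\nu\|_{-\alpha}\le C\bar h^{-\alpha}\sqrt\epsilon.\qquad∎$$

## 4 A Universal Scheme of Optimal Order

A graph Laplacian cannot match $\Delta$ beyond second order. However, the nonnegative solution of $L+\tau L^2=\Delta$ is
$$\frac{\sqrt{1+4\tau\Delta}-1}{2\tau},$$
which is the negative of the generator of a pure jump process. Its jumps have typical length $\sqrt\tau$ and a positive density. We shall match this operator to high order while keeping the weights local and nonnegative.

Put $s=2q+2$. We use three scales $h<H<\ell$, with fixed ratios. In this section, constants depend only on $\mathcal M$ and $q$, and $h$ is small.

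### 4.1 Masses

Take a maximal $H$-separated set $\{z_a\}\subset\mathcal M$, where $H\ge4h$. Assign each site to a nearest $z_a$. Let $U_a$ be the union of the sets $\Omega_i$ whose sites are assigned to $z_a$. Then
$$B(z_a,H/4)\subset U_a\subset B(z_a,2H).$$
Polynomials on $U_a$ are taken in normal coordinates at $z_a$. Let $\Pi$ be the $L^2$ projection onto the functions that are polynomials of degree at most $s$ on each $U_a$. Put $S=R\Pi$.

**Lemma 4.1.** *If $H/h$ is a sufficiently large constant, there are masses with $\frac12|\Omega_i|\le\mu_i\le\frac32|\Omega_i|$ such that $S^*S=\Pi$. For integers $m/2<j\le s$,*
$$\|f-\Pi f\|+\|Rf-Sf\|_X\le CH^j|f|_j.\tag{4.1}$$
*Moreover, $\Pi$ is uniformly bounded on each $L^\infty(U_a)$.*

*Proof.* By scaling and equivalence of norms, polynomials of degree at most $2s$ satisfy
$$\sup_{B(z_a,2H)}(|p|+H|\nabla p|)\le CH^{-m/2}\|p\|_{L^2(U_a)}.$$
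This gives the last assertion. With sums over the sites in $U_a$, it also gives
$$\sum_i|\Omega_i|p(x_i)^2=(1+O(h/H))\|p\|^2_{L^2(U_a)},$$
$$\Big|\int_{U_a}p\,dx-\sum_i|\Omega_i|p(x_i)\Big|\le C\frac hH\,H^{m/2}\|p\|_{L^2(U_a)}.$$
By the Riesz representation theorem, this quadrature error equals $\sum_i|\Omega_i|p_0(x_i)p(x_i)$ for a polynomial $p_0$ with $\sup_{U_a}|p_0|\le Ch/H\le1/2$. Set $\mu_i=|\Omega_i|(1+p_0(x_i))$.

These masses integrate polynomials of degree at most $2s$ exactly on each $U_a$. Hence they sum to one, and $S^*S=\Pi$.

By the Bramble–Hilbert lemma, some polynomial $p$ of degree less than $j$ satisfies
$$H^{m/2}\sup_{U_a}|f-p|\le CH^j\|f\|_{H^j(B(z_a,2H))}.$$
On each cell, $I-\Pi$ and $R-S$ annihilate $p$, and $\Pi$ and $S$ are contractions. The balls have bounded overlap, so (4.1) holds with $\|f\|_{H^j}$ on the right. Subtracting the mean of $f$ and using elliptic regularity replaces this norm by $|f|_j$. ∎

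### 4.2 A Jump Profile

**Lemma 4.2.** *There are $\beta>0$ and a smooth radial function $k$ on $\mathbb R^m$, positive in the open unit ball and zero outside it, such that the function defined by*
$$G(|\xi|^2)=\int k(y)(1-\cos\xi\cdot y)\,dy$$
*satisfies*
$$G(z)+\beta G(z)^2=z+O(z^{q+1})\ \text{ as }z\to0,\qquad G(z)\asymp\min(z,1).$$

*Proof.* The function
$$G_*(z)=2(\sqrt{1+z}-1)=\pi^{-1/2}\int_0^\infty(1-e^{-tz})e^{-t}t^{-3/2}dt$$
satisfies $G_*+G_*^2/4=z$. It has the stated integral form, with the positive radial density
$$k_*(y)=\pi^{-1/2}\int_0^\infty(4\pi t)^{-m/2}e^{-|y|^2/4t-t}\,t^{-3/2}dt.$$
The moments $\int k_*|y|^{2j}dy$, $1\le j\le q$, are finite. They determine the Taylor polynomial of $G_*$ of degree $q$.

For large $r$, choose a smooth radial $k_r\le k_*$ that is positive on $|y|<r$, zero elsewhere, and equal to $k_*$ on $1/r\le|y|\le r-1$. Its moments converge to those of $k_*$.

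Fix $q$ smooth radial functions supported in $1\le|y|\le2$ and dual to the $q$ moment functionals. Adding small multiples of them to $k_r$ restores the moments exactly. For large $r$, this preserves positivity.

With $k_r$ so corrected, set $k(y)=r^{m+2}k_r(ry)$. Then $G(z)=r^2G_*(z/r^2)+O(z^{q+1})$, which gives the first claim with $\beta=1/(4r^2)$. The second holds because $G>0$ on $(0,\infty)$, $G'(0)=1$, and $G(z)\to\int k$ as $z\to\infty$. ∎

Put $\gamma=\int k$ and $K=\gamma-G(\ell^2\Delta)$. We use two standard facts about the smooth symmetric kernel of $K$. Writing $k$ also for the radial profile, they are
$$K(x,y)=0\ \text{ if }d(x,y)>\ell,\qquad K(x,y)=\ell^{-m}\big(k(d(x,y)/\ell)+O(\ell)\big)\ \text{ uniformly}.\tag{4.2}$$
The first is finite propagation speed [5], since $K=\int k(y)\cos(\ell y_1\sqrt\Delta)\,dy$.

The second follows by Fourier inversion from the semiclassical functional calculus [20, Theorem 14.9]. That result says that, for a Schwartz function $F$, the operator $F(\ell^2\Delta)$ is semiclassical pseudodifferential of order $-\infty$, with principal symbol $F(|\xi|_x^2)$. Here $\gamma-G$ extends to a Schwartz function.

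### 4.3 Nonnegative Weights

The kernel of $\Pi K\Pi$ may be slightly negative near the edge of its support. We repair it by adding weight there and compensating on shorter edges.

Put $Y=\min(\ell^2\Delta,1)$. Say that an operator $E$ on $L^2$ has *order $j$* if $\|Ef\|\le C\|Y^jf\|$. Order is preserved by multiplying on the left by a uniformly bounded operator, or on the right by a uniformly bounded function of $\Delta$.

If $\|E\|\le C$ and $\|Ef\|\le C\ell^s|f|_s$, then $E$ has order $q+1$. This follows by splitting the spectrum at $\ell^{-2}$. In particular, $I-\Pi$ has order $q+1$.

**Lemma 4.3.** *If $\eta=H/\ell$ is a sufficiently small constant, there is an operator $J=\Pi J\Pi$ with $J1=\gamma$ whose kernel is symmetric, nonnegative and zero for $d(x,y)>2\ell$. Moreover, $B=\gamma-J$ satisfies $B\ge cY$, and $B-G(\ell^2\Delta)$ has order $q+1$.*

*Proof.* Assume $\ell\le\eta\le1/40$. Constants in this proof do not depend on $\eta$. Put $d_{ab}=d(z_a,z_b)/\ell$.

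The projection $\Pi\otimes\Pi$ preserves constants and is uniformly bounded on $L^\infty(U_a\times U_b)$. So (4.2) gives
$$\big|\ell^m(\Pi K\Pi)(x,y)-k(d_{ab})\big|\le C_1\eta\qquad\text{on }U_a\times U_b.\tag{4.3}$$
This kernel vanishes on $U_a\times U_b$ if $d_{ab}>1.1$.

*The correction.* For each ordered pair with $d_{ab}\le1.1$, let $y_{ab}$ be the midpoint of $z_a$ and $z_b$. Let $O_{ab}=B(y_{ab},\ell/10)$. Among polynomials of degree at most $s$ in normal coordinates at $y_{ab}$, choose $p_{ab}$ so that
$$\zeta_{ab}=1_{U_a}-p_{ab}1_{O_{ab}}$$
is $L^2$-orthogonal to all of them.

Then $\int_{O_{ab}}p_{ab}^2=\int_{U_a}p_{ab}$. Equivalence of norms on $B(y_{ab},\ell)$ gives $|p_{ab}|\le C\eta^m$ on that ball. Hence $\|\zeta_{ab}\|_{L^1}\le CH^m$.

Define the symmetric kernel
$$N(x,y)=\ell^{-m}\sum_{d_{ab}\le1.1}\zeta_{ab}(x)\zeta_{ba}(y).$$
A point $x$ belongs to $U_a$ for $O(\eta^{-m})$ of these pairs. It belongs to $O_{ab}$ for $O(\eta^{-2m})$ of them. Expanding the products gives
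$$|N|\le C\ell^{-m},\qquad\sum_{d_{ab}\le1.1}|\zeta_{ab}(x)|\le C\eta^{-m}.\tag{4.4}$$
Every product containing a polynomial factor is supported in $d(x,y)\le0.7\ell$. Therefore, on $U_a\times U_b$,
$$N=\ell^{-m}\ \text{ if }0.8<d_{ab}\le1.1,\qquad N=0\ \text{ if }d_{ab}>1.1.\tag{4.5}$$

*Positivity.* Put
$$J=\Pi(K+C_1\eta N)\Pi.$$
Since $N1=0$, we have $J1=\gamma$. Consider the kernel of $J$ on $U_a\times U_b$.

- If $d_{ab}>1.1$, it vanishes.
- If $0.8<d_{ab}\le1.1$, it is nonnegative by (4.3) and (4.5).
- If $d_{ab}\le0.8$, it is at least $\ell^{-m}(\min_{|y|\le0.8}k-C\eta)$, which is positive for small $\eta$.

*Accuracy.* Schur's test gives $\|N\|\le C$. By orthogonality and the Bramble–Hilbert lemma,
$$\Big|\int\zeta_{ba}f\,dx\Big|\le CH^m\ell^{s-m/2}\|f\|_{H^s(B(y_{ab},\ell))}.$$
With (4.4), this gives $|Nf(x)|\le C\ell^{s-m/2}\|f\|_{H^s(B(x,2\ell))}$. Integrating the square and using $N1=0$, we get $\|Nf\|\le C\ell^s|f|_s$. Thus $N$ has order $q+1$, and so does
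$$B-G(\ell^2\Delta)=(I-\Pi)K+\Pi K(I-\Pi)-C_1\eta\,\Pi N+C_1\eta\,\Pi N(I-\Pi).$$

*Coercivity.* Since $Y\le1$, we have $N^2\le C^2Y^2$. The square root is operator monotone, so $N\le|N|\le CY$. For small $\eta$, Lemma 4.2 then gives $G(\ell^2\Delta)-C_1\eta N\ge cY$. Finally,
$$B=\Pi\big(G(\ell^2\Delta)-C_1\eta N\big)\Pi+\gamma(I-\Pi),$$
and therefore
$$(f,Bf)\ge c\|Y^{1/2}\Pi f\|^2+\gamma\|f-\Pi f\|^2\ge c'\|Y^{1/2}f\|^2.\qquad∎$$

### 4.4 Inverse Powers

**Lemma 4.4.** *Let $Y'\ge cY$ be self-adjoint, and suppose that $Y'-Y$ has order $j+1$. For integers $1\le\alpha\le j$,*
$$\sup_{t>0}\|(t+Y')^{-\alpha}-(t+Y)^{-\alpha}\|\le C.$$

*Proof.* The case $t\ge1$ is trivial. For $t<1$, put $Z=t+Y$, $Z'=t+Y'$ and $E=Y'-Y$.

The operator $EZ^{-j-1}$ and its adjoint are uniformly bounded. The three lines theorem and $Z\le2$ give
$$\|Z^{-a}EZ^{-b}\|\le C\qquad(a,b\ge0,\ a+b\le j+1).$$
Also $Z'\ge\min(c,1)Z$, so $\|Z^{1/2}Z'^{-1}Z^{1/2}\|\le C$. Now
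$$W:=Z'^{-1}-Z^{-1}=-Z^{-1}EZ^{-1}+(Z^{-1}EZ^{-1/2})(Z^{1/2}Z'^{-1}Z^{1/2})(Z^{-1/2}EZ^{-1}).$$
Hence $\|Z^{-a}WZ^{-b}\|\le C$ whenever $a,b\ge0$ and $a+b\le j-1$.

Expand $(Z^{-1}+W)^\alpha-Z^{-\alpha}$. Each word contains at least one $W$ and at most $j-1$ factors $Z^{-1}$, so each is uniformly bounded. ∎

### 4.5 The Scheme

*Proof of Theorem 2.* Fix $H/h$ and $H/\ell$ as above. Take the masses of Lemma 4.1 and set
$$w_{ij}=\ell^{-2}\mu_i\mu_jJ(x_i,x_j),\qquad\tau=\beta\ell^2.$$
These weights are symmetric, nonnegative and zero beyond distance $2\ell=O(h)$.

The kernel of $J$ is piecewise polynomial, so $(SJS^*v)_i=\sum_j\mu_jJ(x_i,x_j)v_j$. Since $S1=1$ and $S^*1=1$, the row sums equal $\gamma$. Thus
$$\ell^2L=\gamma-SJS^*,\qquad\ell^2LS=SB,\qquad\ell^2L=\gamma\ \text{ on }\ker S^*.\tag{4.6}$$

Put $\Lambda=L+\tau L^2$, $Y'=B+\beta B^2$ and $B_0=G(\ell^2\Delta)$. Then $Y'\ge cY$. We have
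$$B^2-B_0^2=B(B-B_0)+(B-B_0)B_0,$$
so Lemmas 4.2 and 4.3 show that $Y'-Y$ has order $q+1$.

With $t=\kappa^2\ell^2$, (4.6) gives
$$(\kappa^2+\Lambda)^{-\alpha}=\ell^{2\alpha}S(t+Y')^{-\alpha}S^*+\ell^{2\alpha}(t+\gamma+\beta\gamma^2)^{-\alpha}(I-SS^*).$$
The spectral theorem gives $\|\ell^{2\alpha}(t+Y)^{-\alpha}-A^{-\alpha}\|\le\ell^{2\alpha}$. Together with Lemma 4.4, this yields
$$\|(\kappa^2+\Lambda)^{-\alpha}-SA^{-\alpha}S^*\|\le Ch^{2\alpha}.\tag{4.7}$$

To compare with the exact measurements, put $E=(R-S)A^{-\alpha/2}$. Apply (4.1) with $j=\alpha$ and $j=2\alpha$. Uniformly in $\kappa$, this gives $\|E\|\le Ch^\alpha$ and $\|EA^{-\alpha/2}\|\le Ch^{2\alpha}$. Since $\Sigma D=(RA^{-\alpha/2})(RA^{-\alpha/2})^*$,
$$\Sigma D-SA^{-\alpha}S^*=EE^*+EA^{-\alpha/2}S^*+SA^{-\alpha/2}E^*=O(h^{2\alpha}).$$
With (4.7), this proves the second bound in (2.3).

For the first bound, $B-Y$ has order $2$. Lemma 4.4 with $j=1$ and a telescoping sum give
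$$\|(t+B)^{-\alpha}-(t+Y)^{-\alpha}\|\le Ct^{1-\alpha}.$$
Repeat the argument with $B$ in place of $Y'$, noting that $\ell^{2\alpha}t^{1-\alpha}=\kappa^{2-2\alpha}\ell^2$.

Finally,
$$\Lambda Rf-R\Delta f=\Lambda(R-S)f+\ell^{-2}S(Y'-\ell^2\Delta)f+(S-R)\Delta f.$$
The first and last terms are $O(h^{2q}|f|_s)$, by (4.1) and $\|\Lambda\|\le C\ell^{-2}$. So is the middle term, because $Y'-Y$ has order $q+1$ and $|z-\min(z,1)|\le z^{q+1}$. This proves (2.4). ∎

## 5 Extensions and an Example

### 5.1 Refitted Parameters

The approach of [15] is meant to let parameters be inferred. On meshes with balanced volumes, refitting the range and variance does not remove the barrier. A free variance also covers masses that sum to the volume of a piecewise-flat mesh rather than that of $\mathcal M$.

**Proposition 1.** *Fix $\kappa>0$, an integer $\alpha>\max(1,m/2)$, and $C_0\ge1$. Suppose the sites have an $h$-partition with $h\le C_0n^{-1/m}$ and $\mu_i\ge|\Omega_i|/C_0$. For $n\ge n_0$, every graph Laplacian and all $\sigma,\tilde\kappa>0$ satisfy*
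$$\|\sigma(\tilde\kappa^2+L)^{-\alpha}-\Sigma D\|\ge c\,n^{-2/m}.$$
*Here $c$ and $n_0$ depend only on $\mathcal M,\alpha,\kappa,C_0$.*

*Proof.* Rescaling $L$ and $\sigma$, we may assume $\tilde\kappa=\kappa$. Call the left side $\epsilon$, and put $b=(\sigma-1)\kappa^{-2\alpha}$. With $\nu$ and $p$ as in Lemma 3.1, we have $\|p-b\|_X\le\epsilon$. Hence $\big|\|\nu\|_{-\alpha}^2-b\big|\le\epsilon$.

Let $\mu^*$ be the measure given by Lemma 4.1, and put $\nu^*=\mu^*-dx$. Then $\mu^*\le\frac32C_0\mu$. Since $\int Sf\,d\mu^*=\int f\,dx$, (4.1) gives $\|\nu^*\|_{-\alpha}\le Ch^\alpha$. Therefore
$$\|\nu\|_{-\alpha}^2\le\int p\,d\mu^*+C\epsilon=\int p\,d\nu^*+C\epsilon\le Ch^\alpha\|\nu\|_{-\alpha}+C\epsilon.$$
It follows that $|b|\le C(\epsilon+h^{2\alpha})$. By Theorem 1,
$$c\,n^{-2/m}\le\operatorname{err}_{\alpha,\kappa}(L)\le\epsilon+|b|\le C(\epsilon+n^{-2\alpha/m}).$$
Since $\alpha>1$, the last term can be absorbed for large $n$. ∎

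### 5.2 Simplicial Means

Partition $\mathcal M$ into $n$ measurable cells of positive volume, such as simplices, and use their volumes as masses. Define $\overline{\operatorname{err}}_{\alpha,\kappa}$ by (2.1), with $\Sigma$ now the covariance of the cell means of $u$.

**Proposition 2.** *Fix $\alpha>m/2$ and $\kappa>0$. There are $h_0,c>0$ such that, if all cells have diameter at most $h_0$, every conservative operator satisfies*
$$\overline{\operatorname{err}}_{\alpha,\kappa}(\Lambda)+\overline{\operatorname{err}}_{2\alpha,\kappa}(\Lambda)\ge c\,n^{-2/m}.$$

*Proof.* Identify $\mathbb R^n$ with the piecewise constant functions, and let $P$ be the $L^2$ projection onto them. The two exact covariance operators are $PA^{-\alpha}P$ and $PA^{-2\alpha}P$. The second approximant is the square of the first. So the sum of the errors is at least a constant times
$$\|PA^{-2\alpha}P-(PA^{-\alpha}P)^2\|=\|Z\|^2,\qquad Z=(I-P)A^{-\alpha}P.$$
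If $A^{-\alpha}\varphi=b\varphi$, then
$$Z\varphi=\big(b-(I-P)A^{-\alpha}\big)(I-P)\varphi.$$
The image of the unit ball of $L^2$ under $A^{-\alpha}$ is equicontinuous. Hence $\|(I-P)A^{-\alpha}\|\to0$ as $h_0\to0$, uniformly over partitions. For small $h_0$, it follows that $\|Z\varphi\|\ge\frac b2\|\varphi-P\varphi\|$.

Choose finitely many eigenfunctions that together embed $\mathcal M$ in Euclidean space. This is possible because eigenfunctions span a dense subspace of $C^1$ and embeddings form an open set. Call the embedding $\boldsymbol\varphi$.

The map $P\boldsymbol\varphi$ takes at most $n$ values. Since $\boldsymbol\varphi$ is bi-Lipschitz, the balls of radius $c\,n^{-1/m}$ about these values have preimages of total volume at most $1/2$. Thus
$$\|Z\|^2\ge c\|\boldsymbol\varphi-P\boldsymbol\varphi\|^2\ge c'n^{-2/m}.\qquad∎$$

### 5.3 The Circle

Both phenomena can be checked by hand on $n$ equally spaced sites of a circle of length one. Put $h=1/n$, take equal masses, and give edges of length $jh$ the weight $c_j/h$, with $c_j\ge0$. The eigenvalue at frequency $\xi\in2\pi\mathbb Z$ is
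$$\lambda(\xi)=h^{-2}\sum_jc_j(2-2\cos jh\xi).$$
Then
$$4\lambda(2\pi)-\lambda(4\pi)=h^{-2}\sum_jc_j(2-2\cos2\pi jh)^2\ge(2-2\cos2\pi h)\,\lambda(2\pi).$$
The left side vanishes for the exact eigenvalues $\xi^2$. Lemma 3.2 replaces this computation when there is no symmetry.

Now let $y=(8-2\sqrt{11})/5$, a root of $5y^2-16y+4=0$. Use only two edge lengths, with
$$c_1=1-\frac y{24},\qquad c_5=\frac y{600},\qquad\tau=\frac{1+y}{12}h^2.$$
The sums $\sum c_jj^2$, $\sum c_jj^4$ and $\sum c_jj^6$ equal $1$, $1+y$ and $1+26y=5(1+y)^2$. Taylor expansion gives
$$\lambda(\xi)+\tau\lambda(\xi)^2=\xi^2+O(h^6\xi^8).$$
So a graph of degree four with positive weights already gives sixth order.

## 6 Conclusion and Future Work

The second order stated in [15] is the limit for precision matrices $D(\kappa^2+L)^\alpha$ built from a graph Laplacian. For point measurements and integer $\alpha$, adding the single term $\tau L^2$ to a suitable $L$ raises the order to the optimal $2\alpha$.

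Several questions remain. The degree of the graph in Theorem 2 is bounded, but we have not optimized it, and the construction may give large stencils. Its upper bounds are proved only in the norm (2.1) and for integer $\alpha$. The barrier uses symmetric weights and diagonal masses, and it concerns scalar fields. We do not know its sharp constant, or whether some DEC Laplacian attains that constant.

## 7 Credits

The comparison with exact measurements and the requirement of parameter-agnosticity come from [15]. The Taylor expansion in Lemma 3.3 follows Stein's method of exchangeable pairs [19]. Quartic identities like that of Lemma 3.2 are used in fourth moment theorems; see [8]. The last step in Theorem 1(b) is the standard lower bound for quadrature [3].

Positive quadrature at scattered sites is known, for example from [14], and $S^*$ is a cellwise version of Sloan's hyperinterpolation [18]. The function $G_*$ is the exponent of the relativistic process [4]. The use of two M-matrix factors goes back to [2].

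This text and its proofs were produced by an AI model. No numerical experiments were run.
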